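# Derivative-Informed Losses and Surrogate-Driven Optimization: Sharp Conditions on the Order and the Hilbert Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a small derivative-informed loss guarantees that an operator surrogate solves a regularized inverse problem accurately. The loss is the weighted Sobolev norm $W^{m,2}_{\mu,\delta}$, which averages the errors in $m$ derivatives along a space $\mathcal X_\delta$ over a Gaussian input measure $\mu$. We regularize in $\mathcal X_\delta$ and draw the prior mean from $\mu$, because none of these losses gives a guarantee at prior mean zero. We prove that the loss guarantees an accurate local minimizer if and only if $m\ge2$ and $\mathcal X_\delta$ is contained in the Cameron–Martin space of $\mu$. In that case the solution error is linear in the first-order loss, without convexity assumptions, and gradient descent attains this accuracy under a nondegeneracy condition. In every other case there are Fourier neural operators with arbitrarily small loss whose local minimizers, in an arbitrarily large ball, all return essentially the prior mean regardless of the data. This includes the first-order loss used in practice. The guarantee for that loss is restored by averaging the surrogate over a small input perturbation.

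*Keywords:* operator learning, derivative-informed training, inverse problems, Gaussian measures, Fourier neural operators

## 1. Introduction

We study inverse problems in which an expensive operator $\mathcal G:\mathcal X\to\mathcal Y$, such as a PDE solution operator, is replaced by a surrogate $\widetilde{\mathcal G}$. Given an observation operator $\mathcal O$, data $y$ and a prior mean $\bar a$, one minimizes

$$f(a)=\tfrac12|\mathcal O\mathcal G(a)-y|^2+\tfrac12\|a-\bar a\|_{\mathcal X_\delta}^2,\qquad a\in\bar a+\mathcal X_\delta,\tag{1}$$

where $\mathcal X_\delta\subset\mathcal X$ is a space of smoother functions. The optimality condition involves $D\mathcal G$. For this reason, *derivative-informed operator learning* [2] fits derivatives as well as values. Yao et al. [1] develop this approach for Fourier neural operators (FNOs) [3], using the losses

$$\|\mathcal G-\widetilde{\mathcal G}\|_{W^{m,2}_{\mu,\delta}}^2=\sum_{j=0}^m\mathbb E_{a\sim\mu}\big\|D^j\mathcal G(a)-D^j\widetilde{\mathcal G}(a)\big\|^2_{\mathrm{HS}_j(\mathcal X_\delta,\mathcal Y)}.\tag{2}$$

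Their analysis has two parts. FNOs can make (2) arbitrarily small for $m=1$ [1, Theorem 4.3]; see [4, 5] for higher orders and other architectures. Separately, pointwise and uniform errors in $\mathcal G$ and $D\mathcal G$ control the optimization error [1, Propositions 2.1 and 2.2]. The second part does not apply to the first, since (2) is an average and the optimizer chooses where the surrogate is evaluated. We therefore ask: *for which $m$ and $\delta$ does a small loss (2) imply an accurate solution of (1)?*

Later optimization bounds also use errors that (2) does not control. The Landweber analysis of [6] assumes uniform bounds on a set containing the iterates. The recovery bounds of [7] use errors at the solution, for affine or strongly convex problems. Averaged errors do control Bayesian posteriors [8, 9] and variational inference [10], but there the downstream quantities are themselves integrals. The tendency of optimizers to exploit surrogate errors is well known in offline design [11]. We are not aware of an earlier answer to the question above.

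### 1.1. Contributions

- **(C1)** *Theorem 2.2: Classification of the losses.* For a Gaussian measure $\mu$ and $\bar a\sim\mu$, the loss (2) guarantees accurate local minimizers exactly when $m\ge2$ and $\mathcal X_\delta$ lies in the Cameron–Martin space.

- **(C2)** *Theorems 3.1 and 3.3: Error bounds from the loss alone.* Under these conditions, stationary points and gradient descent iterates have errors proportional to the first-order loss, with high probability. We assume no convexity and no pointwise bound on the surrogate.

- **(C3)** *Theorem 4.1: FNOs with small loss that ignore the data.* All other losses fail for every sufficiently regular, nontrivial problem. The second-order loss also fails if its Hilbert–Schmidt norm is weakened to any Schatten norm $S_q$ with $q>2$.

- **(C4)** *Corollary 3.4: A remedy for first-order training.* Averaging the surrogate over a small Gaussian perturbation restores the bounds in (C2), with no second-derivative data.

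The positive results combine a Lusin-type estimate of Ambrosio, Bruè and Trevisan [14] with the Gaussian change of variables formula. Related arguments appear in the convergence of image measures [15] and the stability of Sobolev flows [16]. The need for one extra derivative has a parallel in deterministic diffusion samplers [17]. The counterexample at first order was suggested by Kakutani's dichotomy for product measures [18].

### 1.2. Outline of the Paper

Section 2 fixes the setting and states the classification. Section 3 presents the error bounds, Section 4 the counterexamples, and Section 5 the conclusions. Complete proofs are in the appendices.

## 2. Operator Learning and Regularized Inverse Problems

### 2.1. Mathematical Setting and Notation

**Hilbert Scales.** Let $\mathcal X=H^s(\mathbb T^d)$, $\mathcal Y=H^{s'}(\mathbb T^d)$ and $V:=\mathcal X_\delta=H^{s+\delta}(\mathbb T^d)$, where $s,s'\ge0$ and $\delta>0$. We write $|\cdot|$ for the norm of $V$, for Euclidean norms, and for Hilbert–Schmidt norms of multilinear maps on $V$. The closed ball $B_R$ of $V$ is compact in $\mathcal X$. Let $(e_i)$ be the real trigonometric basis, ordered by frequency and normalized in $V$, and write $a=\sum_ix_i(a)e_i$.

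Differentiability is in the Fréchet sense on $\mathcal X$, and $\nabla$ is the gradient in $V$. We abbreviate the norm in (2) to $\|\cdot\|_m$ and use it for maps into any separable Hilbert space. The class $C_b^\infty$ consists of smooth functions that are bounded together with all their derivatives.

**The Input Measure.** Let $\mu$ be the centered Gaussian measure with Matérn covariance $(\omega_0I-\omega_1\Delta)^{-\tau}$ on $L^2(\mathbb T^d)$, where $\omega_0,\omega_1>0$ and $\tau>s+d/2$. Its Cameron–Martin space is $\mathcal X_{\delta_\mu}$, where

$$\delta_\mu:=\tau-s>d/2.$$

Under $\mu$, the $x_i$ are independent with variances $\nu_i\asymp i^{2(\delta-\delta_\mu)/d}$. Thus $\inf_i\nu_i>0$ if $\delta\ge\delta_\mu$, and $\nu_i\to0$ otherwise.

### 2.2. Operator Surrogate Driven Optimization

The noise covariance and the regularization weight are absorbed into $y\in\mathbb R^k$ and the bounded linear map $\mathcal O:\mathcal Y\to\mathbb R^k$. We may assume that $\mathcal O$ is onto. For $\mathcal G\in C^2(\mathcal X;\mathcal Y)$, set

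$$F=\mathcal O\mathcal G-y,\qquad\Phi=\tfrac12|F|^2,\qquad T(a)=a+\nabla\Phi(a),\qquad\mathsf H(a)=I+D\nabla\Phi(a).$$

The stationary points of (1) are the solutions of $T(a)=\bar a$. The Hessian $\mathsf H(a)$ is a compact perturbation of the identity on $V$. A stationary point is *nondegenerate* if its Hessian is invertible, and its *index* is the number of negative eigenvalues. A tilde marks the corresponding objects for a surrogate $\widetilde{\mathcal G}\in C^2(\mathcal X;\mathcal Y)$. We write

$$E=\mathcal O(\widetilde{\mathcal G}-\mathcal G),\qquad\varepsilon_m=\|E\|_m\le\|\mathcal O\|\,\|\widetilde{\mathcal G}-\mathcal G\|_m.$$

**Example: No Loss Suffices at Prior Mean Zero.** Let $\delta\ge\delta_\mu$. Take a smooth $\chi$ equal to $1$ on $[0,\frac14]$ and to $0$ on $[\frac12,\infty)$, and put $\chi_n(a)=\chi(n^{-1}\sum_{i\le n}x_i^2/\nu_i)$. Each $|D^j\chi_n|$ is bounded uniformly in $n$, and the support of $\chi_n$ has probability tending to zero.

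Let $\Psi$ be any $C_b^\infty$ map of finitely many coordinates. The surrogates $\mathcal G+\chi_n\Psi$ have vanishing loss of every order, yet they equal $\mathcal G+\Psi$ on $B_R$ for large $n$. This reflects the classical fact that the Cameron–Martin space has zero capacity [19]. For $\delta<\delta_\mu$, the construction in Appendix C applies to $\bar a=0$ directly.

We therefore draw $\bar a$ from $\mu$, as is done in randomized maximum likelihood and randomized MAP estimation [12, 13].

**Definition 2.1 (Certifying Losses).** The loss $\|\cdot\|_m$ *certifies* (1) if the following holds for all $r,R>0$ and every sequence of $C^{\max(m,2)}$ surrogates whose loss tends to zero. With probability tending to one over $\bar a\sim\mu$, every local minimizer of $f$ in $\bar a+B_R$ lies within $V$-distance $r$ of a local minimizer of $\tilde f$.

**Theorem 2.2 (Classification of Derivative-Informed Losses).** *Let $m\ge0$ be an integer and $m'=\max(m,2)$. Suppose that $\mathcal G\in C^{m'}(\mathcal X;\mathcal Y)$, that $\|\mathcal G\|_{m'}<\infty$, and that $\Phi$ is not constant. Then the $W^{m,2}_{\mu,\delta}$ loss certifies (1) if and only if*

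$$m\ge2\qquad\text{and}\qquad\delta\ge\delta_\mu.$$

*In all other cases, certification fails along a sequence of FNOs.*

The proof is completed in Appendix C.4. The Gaussian-input experiments of [1] use $m=1$ with derivatives along the Cameron–Martin space. That choice is at the endpoint for $\delta$ and one order short for $m$.

## 3. Optimization Guarantees from Second-Order Losses

Throughout this section $\delta\ge\delta_\mu$ and $\mathcal G\in C^2(\mathcal X;\mathcal Y)$. Constants may depend on the exact problem and on $\mu$, but never on the surrogate.

### 3.1. Main Result

**Theorem 3.1 (Persistence of Stationary Points).** *For all $R,\kappa>0$ there is a constant $C$ with the following property. If $\widetilde{\mathcal G}\in C^2(\mathcal X;\mathcal Y)$ satisfies $\varepsilon_2\le1/C$, then for all $\bar a$ in a set of measure at least $1-\kappa$:*

1. *every stationary point $a^\star\in\bar a+B_R$ of $f$ is nondegenerate;*
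2. *for each such $a^\star$, the objective $\tilde f$ has a nondegenerate stationary point $a^\dagger$ of the same index with*
$$|a^\dagger-a^\star|\le C\varepsilon_1.$$

*In particular, $a^\dagger$ is a strict local minimizer whenever $a^\star$ is a local minimizer.*

*A Sketch of the Proof.* Outside a small set, $\widetilde T-T$ has a small Lipschitz constant along $V$, and the Gaussian Jacobians of $\widetilde T$ and $T$ are close. Hence $\widetilde T$ is injective on most of a small compact piece of the set of exact solutions. Its image lies near that of $T$ and has almost the same measure, so the two images nearly coincide. Details are in Appendix B.3.

### 3.2. Application to Gradient Descent

Theorem 3.1 does not exclude additional stationary points. We next show that gradient descent nevertheless finds an accurate solution. Fix steps $\gamma_j\in(0,1]$ with $\gamma_j\to\gamma>0$, and let

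$$a_0=\bar a,\qquad a_{j+1}=a_j-\gamma_j\big(T(a_j)-\bar a\big).$$

Write $a_j=S_j(\bar a)$, and let $\tilde a_j=\widetilde S_j(\bar a)$ be the iterates for the surrogate.

**Assumption 3.2.** For $\mu$-almost every $\bar a$:

- (a) $|a_j-a^\star|\to0$ for some point $a^\star=a^\star(\bar a)$ with $\|I-\gamma\mathsf H(a^\star)\|_{\rm op}<1$;
- (b) $DS_j(\bar a)$ is invertible on $V$ for every $j$.

Both conditions concern only the exact problem. Condition (b) holds for generic steps, as shown in Section 3.4.

**Theorem 3.3 (Surrogate-Driven Gradient Descent).** *Under Assumption 3.2, for every $\kappa>0$ there are $C$ and $\vartheta\in(0,1)$ such that, for all $\widetilde{\mathcal G}\in C^2(\mathcal X;\mathcal Y)$, $J\ge1$ and $r>0$,*

$$\mu\big\{|\tilde a_J-a^\star|>r+C\vartheta^J\big\}\le\kappa+C\big(J\varepsilon_2^2+\varepsilon_1^2/r^2\big).$$

Thus $O(\log(1/\varepsilon_1))$ steps give error $O(\varepsilon_1)$ with high probability, provided $\varepsilon_2^2\log(1/\varepsilon_1)$ is small. The proof, in Appendix B.4, shows that the surrogate cannot concentrate its own iterates on a set of small measure.

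### 3.3. Application to First-Order Training

Define $Ae_i=\nu_i^{-1}e_i$, which is bounded on $V$ and on $\mathcal X$. The associated Ornstein–Uhlenbeck semigroup is

$$P_tv(a)=\mathbb E\,v(e^{-tA}a+\zeta_t),\tag{3}$$

where $\zeta_t$ has independent centered Gaussian coordinates with variances $\nu_i(1-e^{-2t/\nu_i})\le2t$.

**Corollary 3.4 (Averaged Surrogates).** *Let $\mathcal G\in C^3(\mathcal X;\mathcal Y)$ with $\|\mathcal G\|_3<\infty$. Let $\widetilde{\mathcal G}\in C^2(\mathcal X;\mathcal Y)$ have a bounded second derivative, and suppose $\varepsilon:=\|\mathcal G-\widetilde{\mathcal G}\|_1\in(0,1]$. Then $P_\varepsilon\widetilde{\mathcal G}$ is $C^2$, and*

$$\|\mathcal G-P_\varepsilon\widetilde{\mathcal G}\|_1\le C\varepsilon,\qquad\|\mathcal G-P_\varepsilon\widetilde{\mathcal G}\|_2\le C\sqrt\varepsilon.$$

*Hence, for small $\varepsilon$, Theorems 3.1 and 3.3 apply to $P_\varepsilon\widetilde{\mathcal G}$ with solution error $O(\varepsilon)$.*

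### 3.4. Remarks on the Main Result

**On the Nondegeneracy of the Iterates.** Suppose $DS_j$ is invertible almost everywhere. We have

$$DS_{j+1}=DS_j+\gamma_j\big(I-\mathsf H(a_j)DS_j\big),$$

and the operator in parentheses is trace class (Appendix A.1). The Fredholm determinant of $DS_{j+1}$ is therefore entire in $\gamma_j$ and nonzero at $0$. Almost every $\bar a$ thus excludes only finitely many $\gamma_j\in(0,1]$, so only countably many values are excluded with positive probability. Condition (b) holds if each step avoids a countable set determined by the earlier steps.

**On the Hilbert–Schmidt Norm.** The quantity $\varepsilon_2$ involves only the Hessians of the $k$ observed outputs. Their Hilbert–Schmidt norms control the regularized determinant in the change of variables formula. Theorem 4.1 shows that no weaker Schatten norm suffices.

## 4. Failure of the Remaining Losses

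### 4.1. Assumptions and Definitions

We use the FNO architecture of [1]. It consists of a pointwise linear lifting, hidden layers $v\mapsto\sigma(Wv+b+\mathcal Kv)$, and a pointwise linear projection. Here $W$ is a matrix, $b$ is a spatially varying bias, and $\mathcal K$ is a Fourier multiplier with finitely many modes.

We assume that $\sigma$ is smooth and that $\sigma''$ is a nonzero Schwartz function. This covers GELU, swish, softplus and $\tanh$. We write $\|\cdot\|_{S_q}$ for the Schatten $q$-norm on $V$.

### 4.2. Main Result

**Theorem 4.1 (Accurate FNOs That Ignore the Data).** *Let $m\ge2$ and $\mathcal G\in C^m(\mathcal X;\mathcal Y)$ with $\|\mathcal G\|_m<\infty$. Let $\varepsilon,R>0$ and $q>2$. There are an FNO $\mathcal N\in C^\infty(\mathcal X;\mathcal Y)$ with two hidden layers and a compact set $K$ with $\mu(K)\ge1-\varepsilon$ such that:*

1. *if $\delta<\delta_\mu$, then $\|\mathcal G-\mathcal N\|_m\le\varepsilon$;*
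2. *if $\delta\ge\delta_\mu$, then*
$$\|\mathcal G-\mathcal N\|_1^2+\sum_{l=1}^k\mathbb E_\mu\big\|D^2[\mathcal O(\mathcal G-\mathcal N)]_l\big\|_{S_q}^2\le\varepsilon^2;$$
3. *in both cases, for all $\bar a\in K$ and all $|y|\le R$, every local minimizer $a^\dagger\in\bar a+B_R$ of the surrogate objective satisfies*
$$\|a^\dagger-\bar a\|_{\mathcal X}<\varepsilon,\qquad|\mathcal O\mathcal N(a^\dagger)-y|<\varepsilon.$$

A single surrogate thus reports an almost perfect fit to every such data vector while returning essentially the prior mean.

*A Sketch of the Proof.* For $\delta\ge\delta_\mu$, the statistic $Z=n^{-1/2}\sum_{i=1}^n\cos(nx_i)$ of $n$ high-frequency coordinates is of order one under $\mu$. We add to the operator the term

$$n^{-2}(\log n)^2Z+n^{-3}e^Z.$$

The first summand is small in the loss, but the optimizer responds to it by raising $Z$ toward order $(\log n)^2$. The second summand is negligible under $\mu$, but fits the data once $Z$ reaches about $3\log n$. For $\delta<\delta_\mu$, one coordinate of very small variance plays the role of $Z$. Details are in Appendix C.

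## 5. Conclusions

A loss averaged over Gaussian inputs must control two derivatives to guarantee accurate local minimizers of (1). The first derivative determines the size of the error. The second keeps the optimizer in the region where the loss measures that error. The latter also requires the regularization space to lie in the Cameron–Martin space.

The results have three limitations. They concern the population loss, and the constants in Section 3 come from compactness and are not explicit. The counterexamples show what a small loss permits, and we do not claim that training typically produces them. Finally, for $m=1$ and $\delta\ge\delta_\mu$ we rule out accurate local minimizers, but do not decide whether an accurate saddle point must remain.

## References

1. B. Yao, D. Luo, L. Cao, N. Kovachki, T. O'Leary-Roseberry, O. Ghattas, Derivative-informed Fourier neural operator: universal approximation and applications to PDE-constrained optimization, arXiv:2512.14086.
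2. T. O'Leary-Roseberry, P. Chen, U. Villa, O. Ghattas, Derivative-informed neural operator, J. Comput. Phys. 496 (2024).
3. Z. Li et al., Fourier neural operator for parametric partial differential equations, ICLR (2021).
4. D. Luo, T. O'Leary-Roseberry, P. Chen, O. Ghattas, Dimension reduction for derivative-informed operator learning, arXiv:2504.08730.
5. F. de Feo, Universal approximation of nonlinear operators and their derivatives, arXiv:2605.15285.
6. K. Gai, M. A. Iglesias, S. Lu, F. Werner, Neural operator surrogates for Landweber iteration in solving inverse problems, arXiv:2611.10865.
7. J. Park et al., Fisher-informed neural operators for PDE-constrained inversion, arXiv:2612.41307.
8. A. M. Stuart, A. L. Teckentrup, Posterior consistency for Gaussian process approximations of Bayesian posterior distributions, Math. Comp. 87 (2018).
9. L. Cao, T. O'Leary-Roseberry, P. K. Jha, J. T. Oden, O. Ghattas, Residual-based error correction for neural operator accelerated infinite-dimensional Bayesian inverse problems, arXiv:2210.03008.
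10. L. Cao, J. Chen, M. Brennan, T. O'Leary-Roseberry, Y. Marzouk, O. Ghattas, LazyDINO, arXiv:2411.12726.
11. B. Trabucco, A. Kumar, X. Geng, S. Levine, Conservative objective models for effective offline model-based optimization, ICML (2021).
12. D. S. Oliver, N. He, A. C. Reynolds, Conditioning permeability fields to pressure data, ECMOR V (1996).
13. K. Wang, T. Bui-Thanh, O. Ghattas, A randomized maximum a posteriori method for posterior sampling of high dimensional nonlinear Bayesian inverse problems, SIAM J. Sci. Comput. 40 (2018).
14. L. Ambrosio, E. Bruè, D. Trevisan, Lusin-type approximation of Sobolev by Lipschitz functions, in Gaussian and RCD$(K,\infty)$ spaces, Adv. Math. 339 (2018).
15. D. E. Alexandrova, V. I. Bogachev, A. Yu. Pilipenko, On the convergence in variation for the images of measures under differentiable mappings, C. R. Acad. Sci. Paris 328 (1999).
16. L. Ambrosio, A. Figalli, On flows associated to Sobolev vector fields in Wiener spaces, J. Funct. Anal. 256 (2009).
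17. G. Li, Y. Wei, Y. Chi, Y. Chen, A sharp convergence theory for the probability flow ODEs of diffusion models, arXiv:2408.02320.
18. S. Kakutani, On equivalence of infinite product measures, Ann. of Math. 49 (1948).
19. V. I. Bogachev, *Gaussian Measures*, AMS, 1998.
20. A. S. Üstünel, M. Zakai, *Transformation of Measure on Wiener Space*, Springer, 2000.
21. B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.
22. N. Dunford, J. T. Schwartz, *Linear Operators, Part I*, Interscience, 1958.
23. N. Kovachki, S. Lanthaler, S. Mishra, On universal approximation and error bounds for Fourier neural operators, J. Mach. Learn. Res. 22 (2021).
24. K. Hornik, M. Stinchcombe, H. White, Universal approximation of an unknown mapping and its derivatives using multilayer feedforward networks, Neural Networks 3 (1990).

## Appendix A. Definitions and Mathematical Preliminaries

### A.1. Gaussian Sobolev Norms

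The facts in this subsection are standard [19]. We indicate why they hold for our choice of directions.

**Cylindrical Approximation.** For any $\delta>0$, a $C^m$ map $v$ with $\|v\|_m<\infty$ is a limit in $\|\cdot\|_m$ of finite sums $\sum_jg_j(x_1,\dots,x_N)u_j$. Here $g_j\in C_b^\infty$, and the $u_j$ belong to a given orthonormal basis of the target space.

Indeed, conditional expectation onto $x_1,\dots,x_N$ commutes with $\partial_1,\dots,\partial_N$. The conditional expectations therefore converge in $\|\cdot\|_m$ by martingale convergence. One then projects the output and uses density of $C_c^\infty$ in finite-dimensional Gaussian Sobolev spaces.

**The Ornstein–Uhlenbeck Semigroup.** In the rest of Appendices A and B, assume $\delta\ge\delta_\mu$. The semigroup (3) preserves $\mu$. It multiplies the Hermite coefficient $v_\alpha$ by $e^{-t\lambda_\alpha}$, where $\lambda_\alpha=\sum_i\alpha_i/\nu_i$.

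Differentiation in $x_i$ maps the normalized Hermite polynomial of index $\alpha$ to $\sqrt{\alpha_i/\nu_i}$ times the one with $\alpha_i$ lowered by one. This lowers $\lambda_\alpha$ by at most $\|A\|$. Consequently,

$$\|Dv\|_{L^2_\mu}^2=\sum_\alpha\lambda_\alpha|v_\alpha|^2,\qquad\|v\|_m^2\asymp\sum_\alpha(1+\lambda_\alpha)^m|v_\alpha|^2.\tag{A.1}$$

Since $\delta>d/2$, the embedding $V\subset\mathcal X$ is Hilbert–Schmidt. Restriction therefore maps bounded bilinear forms on $\mathcal X$ continuously into the trace class on $V$. For $v\in C^2(\mathcal X;\mathbb R^k)$, define

$$Lv(a)=\operatorname{tr}D^2v(a)-Dv(a)[Aa].$$

Finite-dimensional integration by parts bounds the squared $L^2_\mu$ norm of $\sum_{i\le N}(\partial_i^2v-\nu_i^{-1}x_i\partial_iv)$ by $\|D^2v\|_{L^2_\mu}^2+\|A\|\,\|Dv\|_{L^2_\mu}^2$. Fatou's lemma gives

$$\|Lv\|_{L^2_\mu}\le C\|v\|_2.\tag{A.2}$$

### A.2. Change of Variables

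Let $\ell\in C^1(\mathcal X;\mathcal X')$, and let $u(a)\in V$ be the Riesz representative of $\ell(a)|_V$. Put

$$D^*u(a)=\ell(a)[Aa]-\operatorname{tr}Du(a),$$

so that $D^*\nabla v=-Lv$ for scalar $v$. For $S=I+u$, define

$$\Lambda_S={\det}_2(I+Du)\exp\!\big(-D^*u-\tfrac12|A^{1/2}u|^2\big).$$

Here $\det_2(I+M)=\prod_i(1+z_i)e^{-z_i}$, with the product over the eigenvalues of $M$. The nonzero eigenvalues of $Du$ are the same on $V$ and on the Cameron–Martin space.

The following is a special case of the Ramer–Kusuoka formula and Sard's lemma on Wiener space [20, Chapters 3 and 4].

**Theorem A.1.** *The image $S(\{\Lambda_S=0\})$ is $\mu$-null. If $S$ is injective on a Borel set $B$, then $\mu(S(B))=\int_B|\Lambda_S|\,d\mu$.*

We use two properties of $\det_2$. It is Lipschitz on Hilbert–Schmidt bounded sets [21, Chapter 9]. Also, $|\det_2(I+M)|$ has a positive lower bound depending only on upper bounds for $|M|$ and $\|(I+M)^{-1}\|_{\rm op}$. To see the latter, note that the $|1+z_i|$ are bounded below. Hence $\log|(1+z_i)e^{-z_i}|\ge-C|z_i|^2$, and $\sum_i|z_i|^2\le|M|^2$.

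## Appendix B. Guarantees from Second-Order Losses

### B.1. A Lusin-Type Estimate

The next lemma is a vector-valued weak-type form of the estimate in [14]. We include a proof.

**Lemma B.1.** *Let $v$ be a $C^1$ map from $\mathcal X$ into a separable Hilbert space, with $\|v\|_1<\infty$. There is a Borel function $g:\mathcal X\to[0,\infty]$ such that $\mu(g>\eta)\le C\eta^{-2}\|Dv\|_{L^2_\mu}^2$ for all $\eta>0$, and*

$$|v(a)-v(a')|\le\big(g(a)+g(a')\big)|a-a'|\qquad\text{whenever }a-a'\in V.$$

*Proof.* Let $Q_t=t^{-1}\int_t^{2t}P_r\,dr$ and $\mathcal Mu=\sup_{t>0}t^{-1}\int_0^tP_ru\,dr$. The maximal ergodic theorem [22, Section VIII.7] gives $\mu(\mathcal Mu>\eta)\le C\|u\|_{L^1_\mu}/\eta$ for $u\ge0$. Set $g=\infty$ on the null set where $\mathcal M|v|^2=\infty$. Elsewhere set $g=2g_1+6g_2$, where

$$g_1^2=\sum_{t\in4^{\mathbb Z}}t^{-1}|v-Q_tv|^2,\qquad g_2^2=\mathcal M|Dv|^2.$$

By (A.1),

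$$\|g_1\|_{L^2_\mu}^2\le\sum_\alpha|v_\alpha|^2\sum_{t\in4^{\mathbb Z}}t^{-1}\min(2t\lambda_\alpha,1)^2\le C\|Dv\|_{L^2_\mu}^2.$$

Together with the maximal inequality, this proves the bound on $\mu(g>\eta)$.

Let $a'=a+h$ with $0\ne h\in V$ and with $g(a),g(a')$ finite. Choose $t\in4^{\mathbb Z}$ such that $t/4<|h|^2\le t$, and let $r\in[t,2t]$. By the Cameron–Martin formula, the law of $e^{-rA}a'+\zeta_r$ has a density $\varrho$ with respect to the law of $e^{-rA}a+\zeta_r$, and

$$\|\varrho-1\|_{L^2}^2=\exp\Big(\sum_i\frac{h_i^2}{\nu_i(e^{2r/\nu_i}-1)}\Big)-1\le e^{1/2}-1<1.$$

The Cauchy–Schwarz and Gaussian Poincaré inequalities give, for almost every such $r$,

$$|P_rv(a')-P_rv(a)|^2\le2r\,P_r|Dv|^2(a).$$

Averaging over $r$ yields $|Q_tv(a')-Q_tv(a)|\le\sqrt{8t}\,g_2(a)$. Finally, $|v-Q_tv|\le\sqrt t\,g_1$ at both points, and $\sqrt t\le2|h|$. ∎

### B.2. The Set on Which the Surrogate Is Accurate

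Call a closed ball of $\mathcal X$ *tame* if $F$, $DF$ and $D^2F$ are bounded on it. By continuity, all balls of a sufficiently small fixed radius centered on a given compact set are tame with common bounds. Put

$$w=\nabla\widetilde\Phi-\nabla\Phi,\qquad\omega=|E|+|DE|.$$

Then $\|\omega\|_{L^2_\mu}\le2\varepsilon_1$.

**Lemma B.2.** *Suppose $\varepsilon_2<\infty$ and $\eta\in(0,1]$. There is a Borel set $\Gamma_\eta$ with $\mu(\mathcal X\setminus\Gamma_\eta)\le C\varepsilon_2^2/\eta^2$ and the following property. If $\mathcal D$ is a tame ball and $a,a'\in\mathcal D\cap\Gamma_\eta$ satisfy $a-a'\in V$, then*

$$|w(a)|\le C\omega(a)\le C\eta,\qquad|Dw(a)|+|D^*w(a)|\le C\eta,\qquad|w(a)-w(a')|\le C\eta|a-a'|.$$

*The constants depend on $\mathcal D$ only through bounds there for $\|a\|_{\mathcal X}$, $F$, $DF$ and $D^2F$.*

*Proof.* Apply Lemma B.1 to $v=(E,DE)$, and let

$$\Gamma_\eta=\{g+\omega+|D^2E|+|LE|\le\eta\}.$$

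The measure bound follows from that lemma, (A.2) and Chebyshev's inequality. Since $\widetilde\Phi-\Phi=\langle F,E\rangle+\frac12|E|^2$, we have

$$w=(DF)^{\top}E+(DE)^{\top}(F+E),$$

$$-D^*w=\langle LF,E\rangle+\langle F+E,LE\rangle+2\langle DF,DE\rangle+|DE|^2.$$

On $\mathcal D$, the maps $F$ and $DF$ are bounded and Lipschitz, and $|D^2F|$ and $LF$ are bounded. On $\Gamma_\eta$, the maps $E$ and $DE$ are $2\eta$-Lipschitz along $V$. The product rule now gives all the estimates. ∎

### B.3. Proof of the Main Result

*Proof of Theorem 3.1.* We may assume $\varepsilon_1>0$, since otherwise $E\equiv0$ and only the nondegeneracy below is needed.

**Localization.** By Theorem A.1 and inner regularity, there is a compact set $K_0$ with $\mu(K_0)\ge1-\kappa/2$ such that $\mathsf H$ is invertible on $T^{-1}(K_0)$. This proves the first assertion. The set

$$K=\{a:T(a)\in K_0,\ |\nabla\Phi(a)|\le R\}$$

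is a closed subset of $K_0+B_R$ and hence compact. Choose $\lambda>0$ such that $|\mathsf H(z)h|\ge4\lambda|h|$ for all $z\in K$ and $h\in V$.

Cover $K$ by finitely many tame balls $\mathcal D_i$, with centers $z_i\in K$, on which $\|\mathsf H-\mathsf H(z_i)\|_{\rm op}\le\lambda$. Integration along segments gives

$$|T(a)-T(a')|\ge3\lambda|a-a'|\qquad(a,a'\in\mathcal D_i,\ a-a'\in V).\tag{B.1}$$

Two points with the same image under $T$, or under $\widetilde T$, differ by an element of $V$. In particular, $T$ is injective on the compact set $K_i=K\cap\mathcal D_i$.

**Comparison of the Images.** Let $\eta$ be small and suppose $\varepsilon_2\le\eta^2$. Put

$$K_i'=K_i\cap\Gamma_\eta\cap\{\omega\le\varepsilon_1/\eta\}.$$

Then $\mu(K_i\setminus K_i')\le C\eta^2$. Take $\eta$ so small that the bounds $C\eta$ in Lemma B.2 are at most $\lambda$. By (B.1), the map $\widetilde T=T+w$ is injective on $K_i'$.

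The function $\Lambda_T$ is bounded on $K_i$, and Lemma B.2 gives $|\Lambda_{\widetilde T}-\Lambda_T|\le C\eta$ on $K_i'$. Theorem A.1 therefore yields

$$\mu(\widetilde T(K_i'))\ge\mu(T(K_i))-C\eta.$$

Both images are contained in $T(K_i)+B_{C\eta}$. Hence

$$\mu\big(T(K_i)\setminus\widetilde T(K_i')\big)\le\mu\big(T(K_i)+B_{C\eta}\big)-\mu(T(K_i))+C\eta.$$

The right-hand side does not depend on the surrogate. It tends to zero with $\eta$, because $T(K_i)$ is closed. Fix $\eta$ so that the sum over $i$ is at most $\kappa/2$.

**The Error Bound.** Let $\bar a\in K_0$ lie in none of the sets $T(K_i)\setminus\widetilde T(K_i')$. A stationary point $a^\star\in\bar a+B_R$ belongs to some $K_i$, so $\bar a=\widetilde T(a^\dagger)$ for some $a^\dagger\in K_i'$. By (B.1),

$$3\lambda|a^\dagger-a^\star|\le|T(a^\dagger)-\bar a|=|w(a^\dagger)|\le C\varepsilon_1/\eta.$$

Both $\mathsf H(a^\star)$ and $\widetilde{\mathsf H}(a^\dagger)$ lie within $2\lambda$ of $\mathsf H(z_i)$ in operator norm. The segment joining them consists of invertible self-adjoint compact perturbations of the identity, so their indices agree. ∎

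### B.4. Proof of the Gradient Descent Result

*Proof of Theorem 3.3.* We may assume $\varepsilon_2<\infty$. Fix a point $\bar a_0$ at which (a) and (b) hold. We first prove the estimate on a ball around $\bar a_0$.

**Step 1: Linear Recursions.** Put $z_j=S_j(\bar a_0)$ and $M_j=I-\gamma_j\mathsf H(z_j)$. By (a), $M_j$ converges in norm to a strict contraction. There are therefore $\beta>0$, $\vartheta<1$ and $C$ such that

$$\|M'_{j-1}\cdots M'_i\|_{\rm op}\le C\vartheta^{j-i}\quad\text{whenever}\quad\sup_l\|M_l'-M_l\|_{\rm op}\le\beta.\tag{B.2}$$

For such a sequence, consider

$$Y'_0=I,\qquad Y'_{j+1}=M'_jY'_j+\gamma_jI.\tag{B.3}$$

When $M'_j=M_j$, the solution is $Y_j=DS_j(\bar a_0)$, which converges to $\mathsf H(a^\star(\bar a_0))^{-1}$. Together with (b), this gives $\sup_j\|Y_j^{-1}\|_{\rm op}<\infty$.

By (B.2), $\|Y'_j-Y_j\|_{\rm op}\le C\beta$. After decreasing $\beta$, all $Y'_j$ and their inverses are uniformly bounded. Below, $M'_j$ denotes any sequence as in (B.2).

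**Step 2: Tracking.** The set $\{z_j\}$ has compact closure. Choose $\rho>0$ so that the balls $\mathcal D_j\subset\mathcal X$ of radius $\rho$ about $z_j$ are tame with common bounds, and $\|\mathsf H-\mathsf H(z_j)\|_{\rm op}\le\beta/2$ on $\mathcal D_j$.

Let $U$ be the open ball of radius $\rho_0$ about $\bar a_0$, and set

$$U_j=\{\bar a\in U:\tilde a_0,\dots,\tilde a_{j-1}\in\Gamma_\eta\}.$$

We choose $\rho_0$ and $\eta$ small, independently of the surrogate. In particular, the bounds $C\eta$ of Lemma B.2 are at most $\beta/2$.

Let $d_j=(\tilde a_j-\bar a)-(z_j-\bar a_0)\in V$, so that $d_0=0$. If $\tilde a_j\in\mathcal D_j\cap\Gamma_\eta$, integrate $D\nabla\Phi$ from $z_j+\bar a-\bar a_0$ to $\tilde a_j$. This gives

$$d_{j+1}=M_j'd_j-\gamma_j\big(\nabla\Phi(z_j+\bar a-\bar a_0)-\nabla\Phi(z_j)\big)-\gamma_jw(\tilde a_j).$$

The last two terms are bounded by $C(\rho_0+\eta)$. Induction with (B.2) shows that, on $U_j$, we have $|d_j|\le C(\rho_0+\eta)$ and $\|\tilde a_j-z_j\|_{\mathcal X}\le\rho/2$. The same holds for $a_j$ on all of $U$, by taking $w=0$.

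On $U_{j+1}$ we therefore have $\tilde a_{j+1}-a_{j+1}=M_j'(\tilde a_j-a_j)-\gamma_jw(\tilde a_j)$. Hence

$$|\tilde a_J-a_J|\le C\sum_{j<J}\vartheta^{J-j}\omega(\tilde a_j)\qquad\text{on }U_J.\tag{B.4}$$

For almost every $\bar a\in U$, the limit $a^\star$ is stationary and lies within $\rho/2$ of $\lim z_j$. It thus belongs to $\mathcal D_j$ for all $j$ beyond an index independent of $\bar a$. From that index on, $a_{j+1}-a^\star=M_j'(a_j-a^\star)$. Since $|a_j-\bar a|$ is uniformly bounded,

$$|a_J-a^\star|\le C\vartheta^J.\tag{B.5}$$

**Step 3: Injectivity.** Suppose $\bar a,\bar a'\in U_j$ have the same $j$th surrogate iterate. Then $\Delta_i=\tilde a_i-\tilde a'_i$ lies in $V$ for every $i$.

By Lemma B.2, for $i<j$ the difference $w(\tilde a_i)-w(\tilde a_i')$ is the image of $\Delta_i$ under an operator of rank at most one and norm at most $\beta/2$. Therefore

$$\Delta_{i+1}=M_i'\Delta_i+\gamma_i\Delta_0.$$

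By (B.3), $0=\Delta_j=Y_j'\Delta_0$, so $\Delta_0=0$. Thus $\widetilde S_j$ is injective on $U_j$.

**Step 4: The Jacobian.** The maps $u_j=\widetilde S_j-I$ are of the type considered in Appendix A.2, and

$$u_{j+1}=(1-\gamma_j)u_j-\gamma_j\nabla\widetilde\Phi\circ\widetilde S_j.\tag{B.6}$$

On $U_j$, the derivative $D\widetilde S_j$ solves a recursion (B.3). It and its inverse are therefore uniformly bounded.

On $U_{j+1}$, Lemma B.2 bounds $|\nabla\widetilde\Phi|$, $|D\nabla\widetilde\Phi|$ and $|D^*\nabla\widetilde\Phi|$ at $\tilde a_j$. Since (B.6) is a convex combination, $|u_j|$ and $|Du_j|$ are bounded on $U_j$ uniformly in $j$. The definition of $D^*$ gives

$$D^*(\nabla\widetilde\Phi\circ\widetilde S_j)=(D^*\nabla\widetilde\Phi)(\tilde a_j)-\langle\nabla\widetilde\Phi(\tilde a_j),Au_j\rangle-\operatorname{tr}\big(D\nabla\widetilde\Phi(\tilde a_j)\,Du_j\big).$$

All three terms are uniformly bounded on $U_{j+1}$, so (B.6) also bounds $D^*u_j$ on $U_j$.

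It follows that $|\Lambda_{\widetilde S_j}|\ge1/C$ on $U_j$. By Step 3 and Theorem A.1, every Borel set $B$ satisfies

$$\mu\{\bar a\in U_j:\tilde a_j\in B\}\le C\mu(B),\tag{B.7}$$

with $C$ independent of $j$.

**Step 5: Conclusion.** Take $B=\mathcal X\setminus\Gamma_\eta$ in (B.7) and sum over $j<J$. This gives $\mu(U\setminus U_J)\le CJ\varepsilon_2^2$.

By (B.4) and (B.7), $\|\tilde a_J-a_J\|_{L^2(U_J,\mu)}\le C\varepsilon_1$. Chebyshev's inequality and (B.5) prove the estimate on $U$, without the term $\kappa$.

Finally, choose a compact set of measure at least $1-\kappa$ on which (a) and (b) hold, and cover it by finitely many such balls $U$. ∎

### B.5. Proof of the Averaging Result

*Proof of Corollary 3.4.* Dominated convergence in (3) shows that $P_t\widetilde{\mathcal G}$ is $C^2$. Write

$$P_t\widetilde{\mathcal G}-\mathcal G=P_t(\widetilde{\mathcal G}-\mathcal G)+(P_t-I)\mathcal G.$$

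For $t\le1$ we have $(1+\lambda)e^{-2t\lambda}\le C/t$ and $(1-e^{-t\lambda})^2\le\min(t\lambda,t^2\lambda^2)$. By (A.1),

$$\|P_t\widetilde{\mathcal G}-\mathcal G\|_1\le C(\varepsilon+t\|\mathcal G\|_3),\qquad\|P_t\widetilde{\mathcal G}-\mathcal G\|_2\le C(\varepsilon t^{-1/2}+t^{1/2}\|\mathcal G\|_3).$$

Take $t=\varepsilon$. ∎

## Appendix C. Construction of the Counterexamples

### C.1. Realization by FNOs

We need approximation of higher derivatives both in the loss and on bounded sets. The next lemma adapts ideas from [1, 23, 24]. Let $\Pi_N$ be the projection onto the Fourier modes of order at most $N$.

**Lemma C.1.** *Let $\Psi(a)=\sum_{j=1}^{J}g_j(\Pi_Na)u_j$, with $g_j\in C_b^\infty$ and $u_j\in C^\infty(\mathbb T^d)$. For every $m$, there are smooth FNOs with two hidden layers that converge to $\Psi$ in $\|\cdot\|_m$ and in $C^m$ on bounded subsets of $\mathcal X$.*

*Proof.* We take $W=0$ in the first layer, so that all networks depend only on $z=\Pi_Na$. Let $\mathcal A$ be the closure of these networks, with smooth biases, in the norm

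$$\sup_z\,(1+|z|)^{-1}\sum_{j\le m}\|D^j\Psi(z)\|,$$

retaining only networks of finite norm. Networks can be run in parallel, so $\mathcal A$ is a linear space. It suffices to show that $\Psi\in\mathcal A$.

Say that a sequence *converges boundedly* if its derivatives of order at most $m$ are uniformly bounded and converge locally uniformly. This implies convergence in the norm above.

Fix a linear functional $\ell$ on $\Pi_N\mathcal X$. The map $z\mapsto v_z$, where $v_z(\xi)=\ell(z(\cdot+\xi))$, is a Fourier multiplier. Let $\varphi(t)=\sum_i\alpha_i\sigma(\beta_it+t_i)$ be a finite sum belonging to $C_b^\infty$, and let $b$ be a smooth function on $\mathbb T^d$. Through its zeroth mode, the second layer has access to

$$\mathfrak m(z)=\int_{\mathbb T^d}\varphi\big(v_z(\xi)+b(\xi)\big)\,d\xi.$$

Choose $t_*$ with $\sigma''(t_*)\ne0$. For smooth $u$ and small $\alpha>0$, the inverse function theorem gives a smooth $b_2$ with $\sigma'(b_2)-\sigma'(t_*)=\alpha u$. As $\eta\to0$, the networks

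$$\frac{\sigma(b_2+\eta\mathfrak m)-\sigma(b_2)-\sigma(t_*+\eta\mathfrak m)+\sigma(t_*)}{\alpha\eta}$$

converge boundedly to $\mathfrak m\,u$. Hence $\mathfrak m\,u\in\mathcal A$.

Next choose $\beta\ne0$ with $\widehat{\sigma''}(\beta)\ne0$. We have

$$\int_{\mathbb R}\sigma''(t/\beta-t')e^{i\beta t'}\,dt'=\widehat{\sigma''}(\beta)e^{it}.$$

Truncated Riemann sums converge boundedly, because $\sigma''$ is Schwartz. Second difference quotients of $\sigma$ converge to $\sigma''$ uniformly with all derivatives. Dividing by $\widehat{\sigma''}(\beta)$ and taking real parts shows that admissible functions $\varphi$ converge boundedly to $\cos$. Thus $\mathfrak m\,u\in\mathcal A$ also for $\varphi=\cos$.

For a smooth probability density $\varrho$ and a constant $c$, add the two maps with $b=c\pm\arccos(\alpha\varrho)$, where $\alpha$ is small. This shows that $u\int\varrho\cos(v_z+c)\,d\xi$ lies in $\mathcal A$. Concentrating $\varrho$ at $0$ gives $\cos(\ell(z)+c)\,u\in\mathcal A$.

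Finally, trigonometric polynomials converge boundedly to each $g_j$: cut off $g_j$ outside a large ball, periodize it, and truncate its Fourier series. ∎

### C.2. Perturbations That Fit All Data

Call a point *second-order stationary* if the gradient vanishes there and the Hessian is positive semidefinite.

**Lemma C.2.** *Let $\rho,M,R>0$, $m\ge2$, $q>2$ and $N_1\in\mathbb N$. There are a finite set $\mathcal I$ of indices larger than $N_1$, a function $E\in C_b^\infty(\mathbb R^{\mathcal I})$, and a closed set $\Omega\subset\mathbb R^{\mathcal I}$ with $\mu((x_i)_{i\in\mathcal I}\in\Omega)\ge1-\rho$, such that:*

1. *if $\delta<\delta_\mu$, then $\|E\|_m\le\rho$;*
2. *if $\delta\ge\delta_\mu$, then $\|E\|_1^2+\mathbb E_\mu\|D^2E\|_{S_q}^2\le\rho^2$;*
3. *for $\bar x\in\Omega$ and $|c|\le M$, every second-order stationary point $x$ of*
$$f_0(x)=\tfrac12(c+E(x))^2+\tfrac12|x-\bar x|^2$$
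*with $|x-\bar x|\le R$ satisfies $|c+E(x)|<\rho$.*

*Proof.* We write $r=c+E(x)$ for the residual.

**Case 1: $\delta<\delta_\mu$.** We use a single coordinate $x_i$. For small $h>0$, choose $E\in C_b^\infty(\mathbb R)$ with $E(0)=0$ and

$$E'(x)=h+h^{-3m}x^{2m}\qquad\text{for }|x|\le R+1.$$

Let $\Omega=[-h^2,h^2]$. At a stationary point with $|x-\bar x|\le R$ and $|r|\ge\rho$, we have $|x-\bar x|=|r|E'(x)\ge\rho h$. Hence $|x|\ge\rho h/2$, and the same identity gives

$$|x-\bar x|\ge\rho(\rho/2)^{2m}h^{-m}.$$

This exceeds $R$ for small $h$, a contradiction. Fix such an $h<\rho$ and let $i\to\infty$. Since $\nu_i\to0$, we have $\mu(x_i\in\Omega)\to1$ and $\|E\|_m^2\to\sum_{j\le m}|E^{(j)}(0)|^2=h^2$.

**Case 2: $\delta\ge\delta_\mu$.** Let $n$ be large and $b=(\log n)^2$. We use $2n$ coordinates, written $x=(x^+,x^-)$, and set

$$Z^\pm=\frac1{\sqrt n}\sum_{i=1}^n\cos(nx_i^\pm),\qquad\psi(z)=n^{-2}bz+n^{-3}e^z,\qquad E=\psi(Z^+)-\psi(Z^-).$$

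Let $\Omega$ be the set on which, for both signs,

$$|Z^\pm|\le\log n,\qquad\sum_{i=1}^n\sin^2(nx_i^\pm)\ge n/4.$$

Since $\inf_i\nu_i>0$, the means of $\cos(nx_i)$ and $\cos(2nx_i)$ are at most $e^{-n^2/C}$ in absolute value. By Hoeffding's inequality, the $Z^\pm$ are uniformly sub-Gaussian, and the probability of $\Omega$ tends to one.

We also have $|\nabla Z^\pm|\le n$ and $\|D^2Z^\pm\|_{S_q}\le n^{3/2+1/q}$. The chain rule gives

$$\|E\|_1\le Cb/n,\qquad\big(\mathbb E_\mu\|D^2E\|_{S_q}^2\big)^{1/2}\le C\big(n^{-1}+b\,n^{1/q-1/2}\big).$$

Both bounds tend to zero, which proves assertion 2.

Suppose that assertion 3 fails at $x$. Exchanging $x^+$ with $x^-$ and $c$ with $-c$ if necessary, we may assume $r\ge\rho$. For either half of the coordinates, write

$$\theta=nx^\pm,\qquad\bar\theta=n\bar x^\pm,\qquad p_i=\sin\theta_i,\qquad\lambda=rn^{3/2}\psi'(Z^\pm)\ge\rho b/\sqrt n.$$

The first- and second-order conditions in that half read

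$$\theta-\bar\theta=\pm\lambda p,\qquad I\mp\lambda\operatorname{diag}(\cos\theta_i)+n\big((\psi')^2\pm r\psi''\big)pp^\top\succeq0.\tag{C.1}$$

*Step 1: A bound on $Z^-$.* In the plus half, at most one index has $\lambda\cos\theta_i>1$. Otherwise a vector supported on two such indices and orthogonal to $p$ would violate (C.1). Hence $Z^+\le\sqrt n/\lambda+1$.

Either $Z^+\le2$, or $\lambda<\sqrt n$ and so $n^{-3}e^{Z^+}\le\psi'(Z^+)\le1/(\rho n)$. The linear parts of $\psi(Z^\pm)$ are at most $bn^{-3/2}$ in absolute value. For large $n$ it follows that $\rho\le r\le M+1-n^{-3}e^{Z^-}$. Therefore

$$r\le M+1,\qquad Z^-\le4\log n.\tag{C.2}$$

From now on we work in the minus half. There $\bar\theta=\theta+\lambda p$, so $|\sin\bar\theta_i|\le(1+\lambda)|p_i|$ and

$$(1+\lambda)^2|p|^2\ge n/4.\tag{C.3}$$

*Step 2: Excluding $\lambda\le1$.* If $\lambda\le1$, Taylor's formula gives

$$\cos\bar\theta_i\le\cos\theta_i-\lambda p_i^2+\tfrac12\lambda^2p_i^2\le\cos\theta_i-\tfrac12\lambda p_i^2.$$

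By (C.3),

$$Z^-\ge-\log n+\lambda\sqrt n/32\ge-\log n+\rho b/32.$$

This contradicts (C.2) for large $n$. Thus $\lambda>1$. Consequently $\psi'\ge n^{-3/2}/(M+1)\ge2n^{-2}b$, and so $\psi''=\psi'-n^{-2}b\ge\psi'/2$.

*Step 3: Excluding $|p|^2\ge n^{3/4}$.* In this case, the bound $r\psi'\sqrt n\,|p|=|x^--\bar x^-|\le R$ gives $\psi'\le\rho/4$ for large $n$. Hence $(\psi')^2-r\psi''\le-r\psi'/4$. The quadratic form in (C.1), evaluated at $p/|p|$, is at most

$$1+\lambda-\frac{\lambda|p|^2}{4\sqrt n}\le\lambda\Big(2-\frac{n^{1/4}}4\Big)<0,$$

a contradiction.

*Step 4: Excluding $|p|^2<n^{3/4}$.* Now (C.3) gives $\lambda>2$ for large $n$. At most $\frac43n^{3/4}$ indices have $|\cos\theta_i|<\frac12$. If at most one index had $\cos\theta_i\le-\frac12$, then $Z^-\ge\sqrt n/2-O(n^{1/4})$, contrary to (C.2).

There are therefore two indices with $\cos\theta_i\le-\frac12$. At a unit vector supported on them and orthogonal to $p$, the form in (C.1) is at most $1-\lambda/2<0$. This contradiction proves assertion 3. ∎

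### C.3. Proof of the Main Result

*Proof of Theorem 4.1.* By Appendix A.1, there is a map $\mathcal G_0$ of the form in Lemma C.1 with $\|\mathcal G-\mathcal G_0\|_m$ as small as we wish. Put $M=\sup|\mathcal O\mathcal G_0|+R$.

Choose $N_1$ so that $\mathcal G_0$ depends only on $x_1,\dots,x_{N_1}$, and so that $\|h\|_{\mathcal X}\le\frac{\varepsilon}{4R}|h|$ for every $h\in V$ orthogonal to $e_1,\dots,e_{N_1}$. Since $\mathcal O$ is onto, there are trigonometric polynomials $v_1,\dots,v_k$ that it maps to the standard basis of $\mathbb R^k$.

For small $\rho$, apply Lemma C.2 $k$ times to obtain $E_l$ and $\Omega_l$ on disjoint blocks $\mathcal I_l$ of indices larger than $N_1$. Define

$$\Psi(a)=\mathcal G_0(a)+\sum_{l=1}^kE_l\big((x_i(a))_{i\in\mathcal I_l}\big)v_l.$$

The $S_q$ norm is at most the Hilbert–Schmidt norm. Choosing first $\mathcal G_0$ and then $\rho$, we can therefore arrange that $\Psi$ satisfies assertions 1 and 2 with $\varepsilon/2$ in place of $\varepsilon$. For $k\rho<\varepsilon$, there is a compact set $K$ with $\mu(K)\ge1-\varepsilon$ on which each block lies in its $\Omega_l$.

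Let $\bar a\in K$ and $|y|\le R$, and let $a\in\bar a+B_R$ be second-order stationary for the objective defined by $\Psi$. Freezing all coordinates outside $\mathcal I_l$ gives the function $f_0$ of Lemma C.2, up to a constant, with $c=(\mathcal O\mathcal G_0(a)-y)_l$. Hence $|\mathcal O\Psi(a)-y|\le\sqrt k\,\rho$.

By stationarity, the component of $a-\bar a$ in the first $N_1$ coordinates is $-D(\mathcal O\mathcal G_0)(a)^\top(\mathcal O\Psi(a)-y)$. Its norm is at most $C\rho$, with $C$ independent of $\rho$. The remaining component has $\mathcal X$-norm at most $\varepsilon/4$. For small $\rho$, then,

$$\|a-\bar a\|_{\mathcal X}\le\varepsilon/2,\qquad|\mathcal O\Psi(a)-y|\le\varepsilon/2.\tag{C.4}$$

Let $\mathcal N_j\to\Psi$ be the FNOs of Lemma C.1. They satisfy assertions 1 and 2 for large $j$. Suppose that infinitely many violate assertion 3, at triples $(\bar a_j,y_j,a_j^\dagger)$.

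The set $K+B_R$ is compact in $\mathcal X$, so a subsequence converges to a triple $(\bar a,y,a)$ with $\bar a\in K$, $|y|\le R$ and $a\in\bar a+B_R$. By $C^2$ convergence on bounded sets, the first- and second-order optimality conditions pass to the limit. The limit therefore satisfies (C.4), which contradicts the failure of assertion 3 along the subsequence. ∎

### C.4. Proof of the Classification

*Proof of Theorem 2.2.* If $m\ge2$ and $\delta\ge\delta_\mu$, then vanishing loss implies $\varepsilon_1,\varepsilon_2\to0$. Theorem 3.1, with $\kappa$ arbitrary, gives certification.

For the converse, $\Phi$ is not constant and $V$ is dense in $\mathcal X$, so $\nabla\Phi(a_0)\ne0$ at some $a_0$. Choose $c\in(0,1)$ and $R$ such that $\|\nabla\Phi\|_{\mathcal X}\ge c$ and $\Phi\le R^2/2$ on the $\mathcal X$-ball of radius $2c$ about $a_0$. Let $U$ be the concentric ball of radius $c$. Then $\mu(U)>0$.

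For $\bar a\in U$, compactness of $V\subset\mathcal X$ gives a global minimizer $a^\star$ of $f$. It lies in $\bar a+B_R$, because $f(a^\star)\le\Phi(\bar a)$. The identity $a^\star-\bar a=-\nabla\Phi(a^\star)$ forces $\|a^\star-\bar a\|_{\mathcal X}\ge c$.

Apply Theorem 4.1 with order $m'$, radius $\max(R+1,|y|)$ and $\varepsilon\to0$. If $\delta<\delta_\mu$ or $m\le1$, the resulting FNOs converge to $\mathcal G$ in $\|\cdot\|_m$.

For $\varepsilon\le c/2$ and $\bar a\in U\cap K$, the surrogate objective has no local minimizer within $V$-distance $c/2$ of $a^\star$. This event has probability at least $\mu(U)-\varepsilon$, so the loss does not certify (1). ∎
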